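\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dsE}{\mathbb{E}}
\newcommand{\scM}{\mathcal{M}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eqnref}[1]{Eq.\,\eqref{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Efficiency of Hamiltonian-Driven Shadow Tomography from the Return Amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hamiltonian-driven shadow tomography learns an unknown state by evolving it under a random Hamiltonian and then measuring it in a fixed basis. For Hamiltonians from the Gaussian unitary ensemble, Hu and You obtained the sample complexity from a sixth-order Haar integral, at leading order in the Hilbert space dimension. We give a short proof of their two efficiency theorems without Weingarten calculus. Phase and permutation symmetry express the measurement channel and the second moments of the estimators exactly through two inverse participation ratios, and a single return amplitude determines both ratios. The resulting bounds hold with an absolute constant for every number of qubits and every positive evolution time. They refer to the exact inverse of the measurement channel. The off-diagonal form factor is read with the full diagonal of the state, since with the traceless diagonal it can be negative.
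\end{abstract}

\maketitle

\emph{Introduction.}---
Many properties of a quantum state can be predicted from far fewer copies than a full reconstruction would need \cite{Aaronson,HKP}. In the classical shadow protocol \cite{HKP}, every copy is rotated by a random unitary before it is measured, and the choice of the unitary ensemble decides which observables are cheap to predict. Ensembles that have been analyzed include Clifford circuits \cite{HKP}, locally scrambled and Pauli-invariant dynamics \cite{HCY,Bu}, random phases \cite{Liu,Zhang}, Brownian Hamiltonians \cite{Tang}, and symmetric spaces \cite{Chang}.

Hu and You \cite{HY} proposed the ensemble $U=e^{-\ii Ht}$, with $H$ drawn from the Gaussian unitary ensemble (GUE) in dimension $D=2^N$. Their two theorems bound the number of copies needed for an off-diagonal and for a traceless diagonal observable by explicit functions of $t$. The derivation integrates over the eigenvectors of $H$. For the variance this is a sixth-order Haar average, whose Weingarten expansion runs over $720^2$ pairs of permutations. The eigenvalues are then averaged at leading order in $D$. We know of no other derivation of these theorems for general states and observables.

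In this work, we prove both theorems without that expansion. Symmetry leaves only three distinct third moments of the snapshot, and normalization fixes them in terms of two inverse participation ratios. The variance then follows from three permutations in the off-diagonal case, and from expanding a square in the diagonal case. The GUE spectrum enters only through the return amplitude $\bra{0}U\ket{0}$, which we estimate directly from the textbook eigenvalue density. The bounds hold for all $N\geq1$ and $t>0$. We invert the measurement channel exactly, and we read one symbol in the off-diagonal form factor of Ref.\,\cite{HY} as the full diagonal of the state. The reason for this reading is given after the theorems.

Several ingredients have precedents. The closest is the work of Chang \emph{et al.} \cite{Chang}, who constrain shadow channels over symmetric spaces by the symmetries that preserve the measurement basis. Averaging over random phases is a standard tool \cite{NS}, and it was applied to shadow variances for other ensembles in Refs.\,\cite{Liu,Zhang}. Tang \cite{Tang} found the channel and an averaged shadow norm for the Brownian version of the GUE. That the second moment of a Pauli estimator is an inverse eigenvalue of the channel is known from Refs.\,\cite{HCY,Bu}. The random matrix identities in Appendix\,\ref{app:return} are classical \cite{AGZ,HZ,HT}.

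\medskip
\emph{Brief Review of the Protocol.}---
Let $\rho$ be a state of $N\geq1$ qubits, and label the computational basis by $0,\dots,D-1$. In each experiment we draw a Hermitian matrix $H$ with density proportional to $\exp(-\frac D2\Tr H^2)$, apply $U=e^{-\ii Ht}$, and measure. The outcome $b$ occurs with probability $\bra\psi\rho\ket\psi$, where $\ket\psi=U^\dagger\ket b$, and we record the snapshot $\hat\sigma=\ket\psi\bra\psi$. For a function $\Phi$ of $\psi$ that ignores the overall phase, write
\begin{equation}
\av{\Phi}=\dsE_H\sum_b\Phi\big(U^\dagger\ket b\big).
\end{equation}
The mean of $\Phi$ in the experiment is then $\av{\,\bra\psi\rho\ket\psi\,\Phi\,}$. In particular, the measurement channel is $\scM(\rho)=\dsE\hat\sigma=\av{\,\bra\psi\rho\ket\psi\,\hat\sigma\,}$.

When $\scM$ is invertible, $\hat o=\Tr(O\scM^{-1}(\hat\sigma))$ is an unbiased estimator of $\Tr(O\rho)$ for every Hermitian $O$. By Chebyshev's inequality, its average $o_{\rm avg}$ over $M$ independent experiments obeys
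\begin{equation}\label{eq:cheb}
\Pr\big(|o_{\rm avg}-\Tr(O\rho)|\geq\delta\big)\leq\frac{\dsE[\hat o^2]}{M\delta^2}.
\end{equation}
We therefore have to invert $\scM$ and to bound $\dsE[\hat o^2]$.

Throughout, $A\lesssim B$ means $A\leq CB$ with an absolute constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$. For $t>0$ we set
\begin{equation}
r=r(t)=J_1(2t)/t,\qquad \tau=\min(t^2,1),
\end{equation}
where $J_1$ is the Bessel function. Since $r$ is the mean of $\cos(Et)$ under the semicircle law of unit variance, we have $|r|<1$ and $r\geq1-t^2/2$. Hence $0<1-r^2\leq\tau$.

\medskip
\emph{Reconstruction Channel from Symmetry.}---
The law of $U$ is invariant under unitary conjugation. Diagonal unitaries and permutation matrices only relabel and rephase the basis states, so $\av{\cdot}$ is unchanged when the components $\psi_i$ are rephased or permuted. This gives two rules. First, a monomial averages to zero unless each $\psi_i$ occurs as often as $\bar\psi_i$, that is, unless it is a product of the probabilities $P_i=|\psi_i|^2$. Second, the average of such a product depends only on which indices coincide.

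The simplest averages are the inverse participation ratios of $U\ket0$,
\begin{equation}
I_k=\av{P_i^k}=\dsE\sum_b|\bra bU\ket0|^{2k},\qquad I_1=1.
\end{equation}
Multiplying $\sum_jP_j=1$ by $P_i$ gives $\av{P_iP_j}=(1-I_2)/(D-1)$ for $i\neq j$. By the first rule,
\begin{equation}
\scM(\rho)_{ij}=\av{P_iP_j}\,\rho_{ij}\quad(i\neq j),\qquad
\scM(\rho)_{ii}=\sum_j\av{P_iP_j}\,\rho_{jj}.
\end{equation}
Split $\rho=\id/D+\rho_o+\rho_d$, with $\rho_o$ off-diagonal and $\rho_d$ traceless diagonal. We obtain
\begin{equation}\label{eq:channel}
\scM(\rho)=\frac{\id}{D}+\frac{\rho_o}{\alpha}+\frac{\rho_d}{\beta},\qquad
\frac1\alpha=\frac{1-I_2}{D-1},\qquad
\frac1\beta=I_2-\frac1\alpha=\frac{DI_2-1}{D-1}.
\end{equation}

To find $I_2$ and $I_3$, introduce the return amplitude $a=\bra0U\ket0$, with $p=|a|^2$ and $q=1-p$. Conjugation by the unitaries that fix $\ket0$ shows that $U\ket0=a\ket0+\sqrt q\,\ket\phi$, where, given $a$, the unit vector $\phi\perp\ket0$ is uniformly distributed. A component of a uniform unit vector in $\mathbb C^n$ satisfies $\dsE|\phi_b|^{2k}=k!/[n(n+1)\cdots(n+k-1)]$. Taking $n=D-1$,
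\begin{equation}\label{eq:IPR}
I_2=\dsE\Big[p^2+\frac{2q^2}{D}\Big],\qquad
I_3=\dsE\Big[p^3+\frac{6q^3}{D(D+1)}\Big].
\end{equation}
The following lemma, proved in Appendix\,\ref{app:return}, controls the right-hand sides.

\begin{lemma}\label{lem}
For all $D\geq2$ and $t>0$,
\begin{equation}
\big(\dsE|a-r|^6\big)^{1/6}\lesssim D^{-1/2},\qquad \dsE q\gtrsim\tau,\qquad \dsE q^2\leq\tau^2.
\end{equation}
\end{lemma}

By the triangle inequality, the lemma gives $\dsE p^k\lesssim r^{2k}+D^{-k}$ for $k\leq3$, and $r^4\lesssim\dsE p^2+D^{-2}$. For $D\geq4$, \eqnref{eq:IPR} gives $I_2\leq\dsE[p+q/2]$ and $DI_2\geq\dsE[4p^2+2q^2]\geq4/3$. Thus
\begin{equation}\label{eq:gaps}
1-I_2\gtrsim\dsE q\gtrsim\tau,\qquad DI_2-1\gtrsim1.
\end{equation}
Appendix\,\ref{app:qubit} checks \eqnref{eq:gaps} for $D=2$. It follows that $\scM$ is invertible for every $t>0$, and that
\begin{equation}\label{eq:sizes}
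\alpha\lesssim\frac D\tau,\qquad
\beta\asymp\frac{D}{1+Dr^4},\qquad
I_2\lesssim\frac{1+Dr^4}{D},\qquad
I_3\lesssim\frac{1+D^2r^6}{D^2}.
\end{equation}

\medskip
\emph{Tomography Efficiency Analysis.}---
The second moment of $\hat o$ involves products of three probabilities. Besides $I_3$ there are only two such averages, $x=\av{P_iP_jP_k}$ and $y=\av{P_i^2P_j}$, where $i,j,k$ are distinct. For $D=2$ we set $x=0$. Multiplying $\sum_kP_k=1$ by $P_i^2$ and by $P_iP_j$ gives the sum rules
\begin{equation}\label{eq:sumrules}
I_3+(D-1)y=I_2,\qquad 2y+(D-2)x=1/\alpha.
\end{equation}
Eliminating $y$ and using \eqnref{eq:IPR},
\begin{equation}
(D-1)(D-2)x=1-3I_2+2I_3\leq\dsE[1-3p^2+2p^3]=\dsE[(1+2p)q^2]\leq3\tau^2.
\end{equation}
Since $x$ and $y$ are nonnegative, we conclude that
\begin{equation}\label{eq:xy}
x\lesssim\frac{\tau^2}{D^2},\qquad y\leq\frac1\alpha,\qquad y\leq\frac{I_2}{D-1}\lesssim\frac{1+Dr^4}{D^2}.
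\end{equation}

Let $O$ be off-diagonal, so that $\hat o=\alpha\bra\psi O\ket\psi$ and
\begin{equation}
\dsE[\hat o^2]=\alpha^2\sum\rho_{ii'}O_{jj'}O_{kk'}\av{\bar\psi_i\bar\psi_j\bar\psi_k\psi_{i'}\psi_{j'}\psi_{k'}}.
\end{equation}
Only rearrangements $(i',j',k')$ of $(i,j,k)$ survive. If we sum over all six permutations and divide out the overcounting, each term carries the weight $W_{ijk}=x$, $y/2$ or $I_3/6$, according as $i,j,k$ take three, two or one distinct values. As $O$ has zero diagonal, only the three permutations that move both the second and the third slot contribute. The two cyclic ones agree after renaming $j\leftrightarrow k$, so
\begin{equation}
\dsE[\hat o^2]=\alpha^2\sum_{i,j,k}W_{ijk}\big(\rho_{ii}O_{jk}O_{kj}+2\rho_{ij}O_{jk}O_{ki}\big).
\end{equation}
The bracket vanishes for $j=k$. Let $\bar\rho=\id/D+\rho_d$ be the full diagonal of $\rho$. The bracket sums to $\Tr(O^2)+2\Tr(O^2\rho)$ over all indices, to $3\Tr(O^2\bar\rho)$ over $i=j$, and to $\Tr(O^2\bar\rho)$ over $i=k$. The last two families have the excess weight $y/2-x$. Therefore
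\begin{equation}\label{eq:off}
\dsE[\hat o^2]=\alpha^2\Big[x\Tr(O^2)+2x\Tr(O^2\rho)+(2y-4x)\Tr(O^2\bar\rho)\Big].
\end{equation}

Next let $O$ be diagonal, with entries $o_j$ that sum to zero, so that $\hat o=\beta\sum_jo_jP_j$. By the first rule only the diagonal of $\rho$ contributes. Expanding the square and using $\sum_{j\neq i}o_j=-o_i$,
\begin{equation}
\av{P_i\big(\textstyle\sum_jo_jP_j\big)^2}=I_3o_i^2+y\big(\Tr(O^2)-3o_i^2\big)+x\big(2o_i^2-\Tr(O^2)\big).
\end{equation}
Summing against $\rho_{ii}$ gives
\begin{equation}\label{eq:diag}
\dsE[\hat o^2]=\beta^2\Big[(y-x)\Tr(O^2)+(I_3-3y+2x)\Tr(O^2\rho)\Big].
\end{equation}

We now compare these exact expressions with the form factors of Ref.\,\cite{HY}. For $O\neq0$ they are
\begin{equation}\label{eq:F}
F_o(t)=f_1+f_2\frac{\Tr(O^2\rho)}{\Tr(O^2)}+f_3\frac{\Tr(O^2\bar\rho)}{\Tr(O^2)},\qquad
F_d(t)=f_4+f_5\frac{\Tr(O^2\rho)}{\Tr(O^2)},
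\end{equation}
where, after cancelling common factors of $1-r^2$,
\begin{equation}
\begin{gathered}
f_1=\frac{f_2}{2}=\frac{1+2r^2}{(1+r^2)^2}\geq\frac34,\qquad
f_3=\frac{2Dr^4}{(1-r^2)(1+r^2)^2}\geq\frac{Dr^4}{2\tau},\\
f_4=\frac1{1+Dr^4},\qquad
f_5=\frac{2+6Dr^4+D^2r^6}{(1+Dr^4)^2}.
\end{gathered}
\end{equation}
The comparison uses only Eqs.\,\eqref{eq:sizes} and \eqref{eq:xy}. In the off-diagonal case, $\alpha^2x\lesssim1$. For $t\leq1$ we have $r\geq1/2$, so $\alpha^2y\leq\alpha\lesssim D/\tau\lesssim f_3$. For $t\geq1$ we have $\tau=1$, so $\alpha^2y\lesssim1+Dr^4\lesssim1+f_3$. Both $\Tr(O^2\rho)$ and $\Tr(O^2\bar\rho)$ lie between $0$ and $\Tr(O^2)$, and \eqnref{eq:off} gives
\begin{equation}
\dsE[\hat o^2]\lesssim\Tr(O^2)+f_3\Tr(O^2\bar\rho)\lesssim\Tr(O^2)F_o(t).
\end{equation}
In the diagonal case,
\begin{equation}
\beta^2y\lesssim\frac1{1+Dr^4}=f_4,\qquad
\beta^2(I_3+2x)\lesssim\frac{1+D^2r^6}{(1+Dr^4)^2}\leq f_5.
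\end{equation}
Dropping the negative terms of \eqnref{eq:diag} gives $\dsE[\hat o^2]\lesssim\Tr(O^2)F_d(t)$. Together with \eqnref{eq:cheb}, this proves the two theorems of Ref.\,\cite{HY} in the following form. In both, $C$ is an absolute constant, $H$ is drawn from the GUE, the estimator uses the exact inverse of \eqnref{eq:channel}, and the form factors are those of \eqnref{eq:F}.

\begin{theorem}\label{thm:off}
Let $N\geq1$ and $t,\epsilon,\delta>0$. For every state $\rho$ and every nonzero off-diagonal observable $O$, any number $M\geq C\Tr(O^2)F_o(t)/(\epsilon\delta^2)$ of copies ensures $\Pr(|o_{\rm avg}-\Tr(O\rho)|\geq\delta)\leq\epsilon$.
\end{theorem}

\begin{theorem}\label{thm:diag}
Let $N\geq1$ and $t,\epsilon,\delta>0$. For every state $\rho$ and every nonzero traceless diagonal observable $O$, any number $M\geq C\Tr(O^2)F_d(t)/(\epsilon\delta^2)$ of copies ensures $\Pr(|o_{\rm avg}-\Tr(O\rho)|\geq\delta)\leq\epsilon$.
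\end{theorem}

Ref.\,\cite{HY} prints the last term of $F_o$ with $\rho_d$, its symbol for the traceless diagonal, where we have $\bar\rho$. Taken literally, this lowers $F_o$ by $f_3/D$. For $t\geq1$ only the constant $C$ is affected, because $|J_1|\leq1/\sqrt2$ gives $f_3/D\leq4/9$ while $F_o\geq3/4$. At short times the literal reading is untenable: for $\rho=\ket0\bra0$ and $O=\ket1\bra2+\ket2\bra1$ it gives $f_1-f_3/D$, which tends to $-\infty$ as $t\to0$. The Pauli form factor $f_1+f_3/D=1/(1-r^4)$ reported in Ref.\,\cite{HY} also corresponds to $\bar\rho$.

The exact expressions give the leading coefficients as well. Fix $t>0$ with $r\neq0$ and let $D\to\infty$. Lemma\,\ref{lem} gives $I_2\to r^4$ and $I_3\to r^6$, so $D^2x\to1-3r^4+2r^6$ and $Dy\to r^4-r^6$. The three coefficients in \eqnref{eq:off} are therefore asymptotic to $f_1$, $f_2$ and $f_3$. The two in \eqnref{eq:diag} are asymptotic to $(1-r^2)f_4$ and $f_5$. Thus $f_4$ overestimates its coefficient, which does no harm in an upper bound.

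\medskip
\emph{Efficiency for Pauli Observables.}---
A Pauli operator $O\neq\id$ is either off-diagonal or traceless diagonal, and $O^2=\id$. The sum rules then reduce \eqnref{eq:off} to $\dsE[\hat o^2]=\alpha$ and \eqnref{eq:diag} to $\dsE[\hat o^2]=\beta$, for every state. By Lemma\,\ref{lem}, $|\dsE p^2-r^4|\lesssim|r|^3D^{-1/2}+D^{-2}$. Using $0\leq1-q^2\leq2p$ in \eqnref{eq:IPR}, we find $|I_2-r^4|\lesssim D^{-1/2}$ and
\begin{equation}
\big|(DI_2-1)-(1+Dr^4)\big|\lesssim D^{1/2}|r|^3+r^2+D^{-1}\lesssim D^{-1/4}(1+Dr^4).
\end{equation}
With Eqs.\,\eqref{eq:gaps} and \eqref{eq:sizes}, this gives, for all $t>0$,
\begin{equation}
\frac\alpha D=\frac{1+\scO(\tau^{-1}D^{-1/2})}{1-r^4},\qquad
\frac\beta D=\frac{1+\scO(D^{-1/4})}{1+Dr^4}.
\end{equation}
These are the Pauli form factors of Ref.\,\cite{HY}, now with error terms. Haar random unitaries give the second moment $D+1$ in both cases \cite{HKP}. For $t\geq1$, off-diagonal Pauli observables thus lose at most a constant factor, while diagonal ones gain a factor of order $1+Dr^4$. The gain disappears at the zeros of $J_1(2t)$, and since $r$ has the envelope $t^{-3/2}$, it fades at $t\sim D^{1/6}$.

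\medskip
\emph{Summary and Discussions.}---
We have proved the efficiency theorems for GUE-driven shadow tomography from two symmetries and one lemma on the return amplitude. The identities \eqref{eq:channel}, \eqref{eq:off} and \eqref{eq:diag} use only invariance under conjugation by diagonal unitaries and permutations. They hold for every ensemble with this invariance and with $1/D<I_2<1$. Local Hamiltonians lack this invariance and are outside the scope of the argument. We have also not revisited the discussion of nonlinear functions in Ref.\,\cite{HY}, which is separate from its two theorems.

\appendix

\section{Determinantal approach towards the return amplitude\label{app:return}}

We prove Lemma\,\ref{lem} from the standard description of the GUE \cite{AGZ}. The eigenvectors are Haar distributed and independent of the eigenvalues $E_1,\dots,E_D$, whose joint density is $\det[\varphi_m(E_n)]^2/D!$. Here $\varphi_0,\dots,\varphi_{D-1}$ are the lowest real orthonormal eigenfunctions of a harmonic oscillator with coordinate $E=(c+c^\dagger)/\sqrt D$, where $[c,c^\dagger]=1$. The mean density of states is $\nu=D^{-1}\sum_m\varphi_m^2$.

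\emph{Mean.} Let $h=\dsE a=\int e^{-\ii Et}\nu(E)\,dE$. Normal ordering gives $e^{-\ii Et}=e^{-t^2/2D}e^{-\ii tc^\dagger/\sqrt D}e^{-\ii tc/\sqrt D}$, whose expectation in $\varphi_m$ is $e^{-t^2/2D}\sum_k\binom mk(-t^2/D)^k/k!$. Averaging over $m<D$ gives the known formula \cite{HZ,HT}
\begin{equation}
h=e^{-t^2/2D}\sum_{k=0}^{D-1}\binom D{k+1}\frac{(-t^2)^k}{D^{k+1}k!}.
\end{equation}
Put $z=te^{\ii\theta}/D$, $A=(1+z)e^{-\bar z-|z|^2/2}$ and $B=e^{z-\bar z}$. Then
\begin{equation}
t\,h=\int_0^{2\pi}\frac{d\theta}{2\pi}\,e^{-\ii\theta}A^D,\qquad
t\,r=\int_0^{2\pi}\frac{d\theta}{2\pi}\,e^{-\ii\theta}B^D.
\end{equation}
The first identity follows by expanding $A^D$ in powers of $e^{\ii\theta}$, and the second is Bessel's integral for $J_1(2t)$. We have $|B|=1$ and $|A|^2=(1+u)e^{-u}\leq1$, where $u=z+\bar z+|z|^2$. Moreover $|A-B|\lesssim|z|^2$, by Taylor expansion if $|z|\leq1$ and trivially otherwise. Hence
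\begin{equation}
|A^D-B^D|\leq\min(2,D|A-B|)\lesssim\min(1,t^2/D)\leq t/\sqrt D,
\end{equation}
and we obtain
\begin{equation}\label{eq:mean}
|h|\leq1/t,\qquad|h-r|\lesssim D^{-1/2}.
\end{equation}

\emph{Fluctuations.} Let $f(E)$ be the real or the imaginary part of $e^{-\ii Et}-h$, so that $|f|\leq2$ and $\int f\nu=0$. The corresponding part of $a-h$ is $X=\bra0f(H)\ket0$. Take a standard complex Gaussian vector $g\in\mathbb C^D$ independent of $H$, and let $S=\|g\|^2$, with $\dsE S=D$ and $\dsE S^2=D(D+1)$. By unitary invariance, $SX$ has the same law as $\bra gf(H)\ket g$. For real $|s|\leq1/4$, define the positive definite matrix $G_{mn}=\int\varphi_m\varphi_n/(1-sf)$. Then
\begin{equation}\label{eq:mgf}
\dsE e^{sSX}=\dsE\prod_{n=1}^D\frac1{1-sf(E_n)}=\det G\leq\Big(\frac{\Tr G}D\Big)^D=\Big(1+s^2\int\frac{f^2\nu}{1-sf}\Big)^D.
\end{equation}
The first step is the Gaussian integral over $g$. The second is Andr\'eief's identity, obtained by expanding both determinants in the joint density. The third is the inequality of arithmetic and geometric means, and the last uses $\int f\nu=0$.

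The right-hand side of \eqnref{eq:mgf} is at most $e^{8Ds^2}$. The left-hand side is at least $\dsE e^{sDX}$, by Jensen's inequality in $S$. Taking $s=\pm1/(4\sqrt D)$ gives $\dsE\cosh(\sqrt D\,X/4)\leq e^{1/2}$, so $\dsE X^6\lesssim D^{-3}$. With \eqnref{eq:mean}, this proves the first bound of the lemma.

\emph{Escape probability.} The two sides of \eqnref{eq:mgf} agree to first order at $s=0$. Comparing the coefficients of $s^2$ gives $\dsE X^2\leq\frac2{D+1}\int f^2\nu$. Adding the real and imaginary parts, $\dsE|a-h|^2\leq\frac23(1-h^2)$. By \eqnref{eq:mean},
\begin{equation}
\dsE q=1-h^2-\dsE|a-h|^2\geq\tfrac13(1-h^2)\geq\tfrac14\qquad(t\geq2).
\end{equation}
For shorter times, let $w_n$ be the weight of $\ket0$ on the $n$th eigenvector of $H$. Then
\begin{equation}\label{eq:q}
q(t)=2\sum_{m,n}w_mw_n\sin^2\frac{(E_m-E_n)t}2.
\end{equation}
Since $|\sin\ell\theta|\leq\ell|\sin\theta|$ for every positive integer $\ell$, we have $q(\ell t)\leq\ell^2q(t)$. For $t<2$, the choice $\ell=\lceil2/t\rceil\leq4/t$ gives $\dsE q(t)\geq t^2/64$. This proves the second bound.

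Finally, $\sin^2\theta\leq\theta^2$ in \eqnref{eq:q} gives
\begin{equation}
q\leq t^2\big(\bra0H^2\ket0-\bra0H\ket0^2\big)=t^2\sum_{b\neq0}|H_{b0}|^2.
\end{equation}
The sum consists of $D-1$ independent exponential variables of mean $1/D$, so its second moment is $(D-1)/D$. Together with $q\leq1$, this gives $\dsE q^2\leq\tau^2$ and completes the proof of Lemma\,\ref{lem}.

\section{The single-qubit case\label{app:qubit}}

For $D=2$, \eqnref{eq:IPR} gives $1-I_2=2\dsE[pq]$ and $2I_2-1=\dsE[(2p-1)^2]$. By \eqnref{eq:q}, $q=\kappa(1-\xi^2)$, where $\kappa=\sin^2[(E_1-E_2)t/2]$ and $\xi=w_1-w_2$ is uniform on $[-1,1]$ and independent of $\kappa$. Thus $p\geq\xi^2$, so $\dsE[pq]\geq\dsE\kappa\;\dsE[\xi^2(1-\xi^2)]=\dsE q/5$. Also, $2p-1\geq1/2$ on the event $\xi^2\geq3/4$, which has probability $1-\sqrt3/2$. This proves \eqnref{eq:gaps}.

\section{Channel coefficients in terms of spectral form factors\label{app:channel}}

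This appendix is not used in the proofs. It relates \eqnref{eq:channel} to the coefficients printed in Ref.\,\cite{HY}. Write
\begin{equation}
\frac1\alpha=\frac1{D+1}-\lambda,\qquad\frac1\beta=\frac1{D+1}+D\lambda,\qquad\lambda=\frac{(D+1)I_2-2}{D^2-1}.
\end{equation}
The amplitude $a$ has the law of $\bra vU\ket v$ for an independent uniform unit vector $v$. The mean of $(\ket v\bra v)^{\otimes k}$ is the sum of the $k!$ permutation operators divided by $D(D+1)\cdots(D+k-1)$. With $T_j=\Tr U^j$, the cases $k=2$ and $k=4$ give
\begin{equation}
\dsE p=\frac{\dsE|T_1|^2+D}{D(D+1)},\qquad
\dsE p^2=\frac{\dsE|T_1^2+T_2|^2+(4D+8)\,\dsE|T_1|^2+2D^2+6D}{D(D+1)(D+2)(D+3)}.
\end{equation}
In the second numerator, the four permutations that do not mix $U$ with $U^\dagger$ give the first term. The four other transpositions give $D|T_1|^2$ each, the eight 3-cycles $|T_1|^2$ each, the two other double transpositions $D^2$ each, and the six 4-cycles $D$ each. Substituting into $DI_2=(D+2)\dsE p^2-4\dsE p+2$ yields the exact formula
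\begin{equation}
\lambda=\frac{\dsE\big[|T_1^2+T_2|^2-4|T_1|^2\big]}{D^2(D+3)(D^2-1)}.
\end{equation}
The leading-order coefficient $\lambda_D(t)$ of Ref.\,\cite{HY} is this expression with $T_1$ replaced by $Dr(t)$ and $T_2$ by $Dr(2t)$. Keeping the expectation makes the estimator exactly unbiased, as Theorems\,\ref{thm:off} and \ref{thm:diag} require when $\delta$ is arbitrarily small.

\end{document}
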